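# Limit Extremal Problems without Continuous Convergence

Claude

*Autonomous unpublished manuscript*

The Shor–Polyak subgradient method is applied to quasiconvex problems in $R^m$ with varying feasible sets. The objective functions converge only on a dense set, and only outside an exceptional set of indices. Their limit may be discontinuous, but is bounded above near some feasible point. We assume that its set of stable solutions, which for a finite continuous limit is the usual solution set, is nonempty and bounded. The iterates are proved to approach this set under explicit smallness conditions on the exceptional indices and on the errors in the feasible sets. For $m\ge2$ and a fixed feasible set, we determine exactly which sets of indices may be exceptional if the method is to solve all such problems.

*AMS Subj. Classification:* 90C26, 90C31, 65K05, 49M37

*Key Words:* limit extremal problems, quasiconvex functions, Shor–Polyak subgradient method, pointwise convergence, exceptional indices, varying constraints

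## 1. Introduction

Often the problem to be solved,

$$f^*=\inf\{f(x):\ x\in X\},\tag{1.1}$$

is accessible only through approximating problems

$$f_k^*=\inf\{f_k(x):\ x\in X_k\},\quad k=0,1,2,\dots\tag{1.2}$$

It is then called **limit extremal** [3]. We make one subgradient step for each problem (1.2), and ask how weakly these problems may converge if the iterates are still to approach the solutions of (1.1). Throughout, $f_k:R^m\to R$, $f:R^m\to[-\infty,+\infty]$, and the sets $X,X_k$ are nonempty, closed and convex. The solution sets of (1.1) and (1.2) are $X^*$ and $X_k^*$.

We write $B(x,r)$ for a closed Euclidean ball, and int, ri, cl for interior, relative interior and closure. The projection of $x$ onto $A$ is $\Pi(A,x)$, the distance from $x$ to $A$ is $\rho(x,A)$, and $S_\epsilon(A):=\{x:\rho(x,A)\le\epsilon\}$. The step sizes are fixed in advance and satisfy

$$\lambda_k>0,\quad\lambda_k\to0,\quad\sum_{k=0}^\infty\lambda_k=\infty.$$

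For a set of indices $E$ with characteristic function $\chi_E$, put

$$t_n:=\sum_{k<n}\lambda_k,\qquad \mu_n=\mu_n(E):=\sum_{k<n}\lambda_k\chi_E(k).$$

**Definition 1.1.** A function $h$ is **quasiconvex** if $h(z)\le\max\{h(x),h(y)\}$ for every point $z$ of every segment $[x,y]$. For such a function let

$$\mathcal N h(x):=\{\xi:\ \langle\xi,y-x\rangle\le0\ \text{ whenever } h(y)<h(x)\}.$$

By the separation theorem, this cone always contains a unit vector. It contains the gradient when the gradient exists, and all subgradients when $h$ is convex.

**Definition 1.2.** A sequence of numbers $\alpha_k\ge0$ is **negligible** if its sum over the *window* $\{k:t\le t_k<t+1\}$ tends to zero as $t\to\infty$. A set of indices $E$ is **negligible** if $\{\lambda_k\chi_E(k)\}$ is negligible.

Window conditions of this kind come from stochastic approximation [7]. Summable sequences and sequences of order $o(\lambda_k)$ are negligible. So are finite sums, positive multiples and shifts of negligible sequences. A negligible sequence tends to zero. Covering $[t_i,t_n)$ by unit intervals, we also see that for each $\delta>0$ there is an $s$ with

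$$\sum_{k=i}^{n-1}\alpha_k\le\delta(1+t_n-t_i)\quad\text{for } s\le i\le n.\tag{1.3}$$

**Definition 1.3.** A number $\kappa\ge0$ is *admissible* for $E$ if there are numbers $R_k>0$ and $A$ such that

$$R_n+\kappa\sum_{k<n}\frac{\lambda_k}{R_k}\le A+\mu_n(E)\quad\text{for all } n.\tag{1.4}$$

The supremum $\kappa(E)$ of the admissible numbers is the **escape index** of $E$.

Inequality (1.4) describes a competition between two kinds of steps. An exceptional step may increase the distance $R$ to the solutions by $\lambda_k$, whereas an ordinary step may decrease it only by an amount of order $\lambda_k/R$. Changing finitely many elements of $E$ does not change $\kappa(E)$. A positive constant may be added to all $R_k$ if it is also added to $A$.

**Lemma 1.1.** *Let $\underline c$ and $\overline c$ be the lower and upper limits of $\mu_n^2/t_n$. Then*

$$\underline c/8\le\kappa(E)\le\min\{\underline c/2,\ \overline c/8\}.$$

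*In particular, $\kappa(E)=0$ iff $\underline c=0$, and $\kappa(E)<\infty$ iff $\underline c<\infty$. If $\mu_n^2/t_n\to c$, then $\kappa(E)=c/8$.*

Proof. We use the inequalities

$$\frac{\lambda_k}{\sqrt{t_{k+1}}}\le2\left(\sqrt{t_{k+1}}-\sqrt{t_k}\right)\le\frac{\lambda_k}{\sqrt{t_k}},\tag{1.5}$$

the second one for $k\ge1$. Let $0<\kappa<\underline c/8$ and $R_k=\sqrt{2\kappa t_{k+1}}$. The left side of (1.4) is at most $\sqrt{8\kappa t_{n+1}}$, which is less than $\mu_n$ for large $n$. This gives the lower bound.

Now let $\kappa>0$ be admissible, with $R_k\ge1$, and put $I_n=\kappa\sum_{k<n}\lambda_k/R_k$. The increments of $I_n$ are bounded, so after enlarging $A$ we have $R_k+I_{k+1}\le A+\mu_k$. Hence

$$\kappa t_n=\sum_{k<n}R_k(I_{k+1}-I_k)\le\int_0^{I_n}(A+\mu_n-\tau)\,d\tau\le\tfrac12(A+\mu_n)^2,$$

and $2\kappa\le\underline c$.

Suppose also that $\overline c<\infty$. Then $\alpha:=\limsup R_n/\sqrt{t_n}$ is finite. For $\beta>\alpha$, (1.5) gives $\liminf I_n/\sqrt{t_n}\ge2\kappa/\beta$, so (1.4) yields $\sqrt{\overline c}\ge\alpha+2\kappa/\beta$. Letting $\beta\downarrow\alpha$, we find that $\alpha>0$ and $\sqrt{\overline c}\ge\alpha+2\kappa/\alpha\ge\sqrt{8\kappa}$. ∎

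Convergence on a dense set does not determine a discontinuous limit at every point. We therefore describe the solutions through the interiors of the sublevel sets.

**Definition 1.4.** For quasiconvex $f$ and real $a$, let

$$U_a:=\operatorname{int}\{x\in R^m:f(x)<a\},\qquad D_a:=X\cap\operatorname{cl}U_a.$$

The **stable value** of (1.1) is $f^\circ:=\inf\{a:X\cap U_a\ne\emptyset\}$. If $f^\circ<+\infty$, the set of **stable solutions** is $X^\circ:=\bigcap_{a>f^\circ}D_a$. For $a>f^\circ$ put

$$r(a):=\sup\{r:\ B(x,r)\subset U_a\ \text{for some } x\in X\},$$

and let

$$r^*:=\sup\{r(a):\ a>f^\circ,\ D_b\ \text{is bounded for some } b>a\}.$$

If $U_a\neq\emptyset$, then $\operatorname{cl}U_a=\operatorname{cl}\{f<a\}$ by convexity. Hence $X^\circ=X^*$ whenever $f$ is lower semicontinuous and $f^\circ=f^*<+\infty$. This covers finite continuous quasiconvex functions, and proper lower semicontinuous convex functions whose domain has an interior point in $X$.

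If $f$ is finite and continuous and all its sublevel sets in $X$ are bounded, then $r^*=\infty$. This holds for every finite convex $f$ with nonempty bounded $X^*$ [10, Corollary 8.7.1].

Fix a set $E$ of **exceptional indices** with infinite complement. Nothing is required of $f_k$ for $k\in E$. Our standing assumptions are these:

1) $f$ and the functions $f_k$, $k\notin E$, are quasiconvex, and there is a dense set $Q\subset R^m$ such that $f_k(x)\to f(x)$ for each $x\in Q$ as $k\to\infty$, $k\notin E$;

2) $f^\circ<+\infty$, that is, $f$ is bounded above near some point of $X$;

3) all accumulation points of sequences $y_k\in X_k$, $k\notin E$, lie in $X$, and $\{\rho^2(x,X_k)\}$ is negligible for each $x\in\operatorname{ri}X$.

The method starts from any $x_0\in X_0$ and computes

$$x_{k+1}=\Pi(X_{k+1},\,x_k-\lambda_k\xi_k).\tag{1.6}$$

For $k\notin E$, the direction $\xi_k$ is any unit vector of $\mathcal Nf_k(x_k)$. The choice $\xi_k=0$ is also allowed when $x_k\in X_k^*$. For $k\in E$, the direction is an arbitrary vector of norm at most one. The method does not need to know which indices are exceptional.

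For a single problem this method is due to Shor and Polyak [9, 11]. Kiwiel [6] treated one quasiconvex function, upper semicontinuous on its domain, and our set $X^\circ$ is modelled on his generalized solution set. Bounded errors in the subgradients of one function are studied in [1, 4]. Turan, Uribe, Wai and Alizadeh [12] allow a positive fraction of arbitrary directions at random times, for one function on a compact set satisfying an acute angle condition. We impose no angle condition, and Theorem 4.1 shows that a positive fraction cannot then be allowed in general.

Ermolev and Nurminskii [3] solved limit extremal problems with convex, uniformly convergent functions on a compact set. The closest result to ours is that of Ivanov [5, Theorem 3.1]. There $X_k=X$, and the $f_k$ are continuous quasiconvex functions whose sublevel sets have nonzero normals at the nonoptimal feasible points. They converge to $f$ continuously, that is, uniformly on bounded sets. If $f_k^*\to f^*$ and $X^*$ is nonempty and bounded, the conclusion is that $\rho(x_k,X^*)\to0$ and $f_k(x_k)\to f^*$.

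Theorem 3.1 below contains this result. It keeps the step sizes and the requirement of a nonempty bounded solution set, now $X^\circ$, and goes further in three directions.

* Continuous convergence of continuous functions is replaced by Assumptions 1 and 2. These admit discontinuous and infinite limits.
* The functions may be arbitrary on a negligible set $E$, provided that $X$ is bounded or $\kappa(E)<r^*$. For $m\ge2$, negligibility cannot be dropped and the threshold $r^*$ cannot be raised.
* The feasible sets may vary. Errors of order $o(\sqrt{\lambda_k})$, or square-summable errors, are allowed. The rate in Assumption 3 cannot be weakened in general.

The basic estimate through a ball contained in a sublevel set is classical [5, 9]. Lemma 2.1 is a quasiconvex counterpart of [10, Theorem 10.8]. Inequality (1.4) is a discrete relative of the real Loewner equation, and the computation giving the constant $8$ in Lemma 1.1 parallels the one behind Lind's sharp constant for that equation [8].

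## 2. Weak convergence of the method

As in [5], weak convergence refers to the values along a subsequence. In this section $E$ need not be negligible, and solutions need not exist.

**Lemma 2.1.** *Let Assumption 1 hold.*

(a) *If $K\subset U_a$ is compact, then $f_k<a$ on $K$ for all large $k\notin E$.*

(b) *Let $U_a\ne\emptyset$. If $z_k\to z$ and $f_k(z_k)\le a$ along an infinite set of indices $k\notin E$, then $z\in\operatorname{cl}U_b$ for every $b>a$.*

Proof. (a) Cover $K$ by the interiors of finitely many simplices with vertices in $Q\cap U_a$. For large $k\notin E$ we have $f_k<a$ at all the vertices. By quasiconvexity the same holds on the simplices.

(b) Suppose that $z\notin\operatorname{cl}U_b$. For small $\tau\in(0,1)$, the open set $(1-\tau)z+\tau U_a$ meets the complement of $\operatorname{cl}U_b=\operatorname{cl}\{f<b\}$. Thus there is a point $q=(1-\tau)z+\tau u\in Q$ with $u\in U_a$ and $f(q)\ge b$.

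Write $q=(1-\tau)z_k+\tau u_k$. Then $u_k\to u$, so (a) gives $f_k(u_k)<a$ for large $k$. Hence $f_k(q)\le a$ along our indices. In the limit $f(q)\le a$, a contradiction. ∎

**Lemma 2.2.** *Let Assumptions 1 and 3 hold. Let $C\subset\operatorname{ri}X$ be nonempty, compact and convex, with $S_r(C)\subset U_a$ for some $r>0$. Put $\rho_k=\rho(x_k,C)$. There is a negligible sequence $\{\alpha_k\}$ such that*

$$\rho_{k+1}^2\le\rho_k^2+2\lambda_k\rho_k+\alpha_k\tag{2.1}$$

*for all $k$, and*

$$\rho_{k+1}^2\le\rho_k^2-2r\lambda_k+\alpha_k\tag{2.2}$$

*for all large $k\notin E$ with $f_k(x_k)\ge a$.*

Proof. Let $Y$ be nonempty, closed and convex, let $y,c\in R^m$, and put $p=\Pi(Y,y)$. Since $\langle y-p,\Pi(Y,c)-p\rangle\le0$, we have

$$\begin{aligned}\|p-c\|^2&=\|y-c\|^2-\|y-p\|^2+2\langle y-p,c-p\rangle\\&\le\|y-c\|^2-\|y-p\|^2+2\|y-p\|\,\rho(c,Y)\\&\le\|y-c\|^2+\rho^2(c,Y).\end{aligned}\tag{2.3}$$

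The set $C$ lies in the convex hull of finitely many points $v_i\in\operatorname{ri}X$. The sequence

$$\alpha_k:=\lambda_k^2+\sum_i\rho^2(v_i,X_{k+1})$$

is negligible. Apply (2.3) with $Y=X_{k+1}$, $y=x_k-\lambda_k\xi_k$ and $c=\Pi(C,x_k)$. Since $\rho^2(\cdot,X_{k+1})$ is convex, we obtain

$$\rho_{k+1}^2\le\rho_k^2-2\lambda_k\langle\xi_k,x_k-c\rangle+\alpha_k.$$

This gives (2.1).

For large $k\notin E$, the set $S_r(C)$ meets $X_k$, and $f_k<a$ on it by Lemma 2.1(a). If $f_k(x_k)\ge a$, then $x_k\notin X_k^*$, so $\|\xi_k\|=1$. Moreover, $f_k(c+r\xi_k)<f_k(x_k)$. The definition of the cone now gives $\langle\xi_k,x_k-c\rangle\ge r$, and (2.2) follows. ∎

**Theorem 2.1.** *Let Assumptions 1, 2, 3 hold, let $a>f^\circ$, and put $F=E\cup\{k:f_k(x_k)<a\}$. Then*

$$\kappa(F)\ge r(a).$$

*Consequently, if $\kappa(E)<r(a)$, then $f_k(x_k)<a$ for infinitely many $k\notin E$. If $\kappa(E)=0$, then $\liminf_{k\notin E}f_k(x_k)\le f^\circ$.*

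Proof. Take $0<\delta<r<r(a)$. Since $\operatorname{ri}X$ is dense in $X$, there is $\bar x\in\operatorname{ri}X$ with $B(\bar x,r)\subset U_a$. Apply Lemma 2.2 with $C=\{\bar x\}$. Choose $s$ so that (1.3) holds, and so that (2.2) holds for $k\ge s$, $k\notin F$.

For $n\ge s$ define

$$q_n=\max_{s\le i\le n}\sum_{k=i}^{n-1}(\alpha_k-\delta\lambda_k),\qquad R_n=\left(\rho_n^2+\delta-q_n+r^2/\delta^2\right)^{1/2}.$$

By (1.3) we have $0\le q_n\le\delta$, so $R_n\ge\max\{\rho_n,r/\delta\}$. Also $q_{n+1}\ge q_n+\alpha_n-\delta\lambda_n$. Hence (2.1) and (2.2) imply

$$R_{n+1}^2-R_n^2\le\begin{cases}-(2r-\delta)\lambda_n,&n\notin F,\\(2R_n+\delta)\lambda_n,&n\in F.\end{cases}$$

We have $R_{n+1}-R_n\le(R_{n+1}^2-R_n^2)/(2R_n)$ and $r/R_n\le\delta$. In both cases, therefore,

$$R_{n+1}-R_n+(r-\delta)\frac{\lambda_n}{R_n}\le(1+\delta)\lambda_n\chi_F(n).$$

Sum these inequalities and divide by $1+\delta$. The numbers $R_n/(1+\delta)$, completed by any positive numbers for $n<s$, show that $(r-\delta)/(1+\delta)^2$ is admissible for $F$. Letting $\delta\to0$ and then $r\to r(a)$ proves the first claim.

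If $F\setminus E$ is finite, then $\kappa(F)=\kappa(E)$. This proves the second claim. The third follows because $r(a)>0$ for all $a>f^\circ$. ∎

**Remark 2.1.** For $E=\emptyset$, this is a quantitative form of [5, Theorem 2.1]. By Lemma 1.1, the steps taken from points with $f_k(x_k)<a$ satisfy $\liminf\mu_n^2(F)/t_n\ge2r(a)$.

## 3. Strong convergence of the method

**Lemma 3.1.** *Let Assumptions 1, 2, 3 hold, and let $\epsilon>0$.*

(a) *If $X^\circ$ is nonempty and bounded, then $D_b\subset S_\epsilon(X^\circ)$ for some $b>f^\circ$. In particular, $r^*>0$.*

(b) *If $f^\circ<a<b$ and $D_b$ is bounded, then for all large $k\notin E$,*

$$\{y\in X_k:\ f_k(y)\le a\}\subset S_\epsilon(D_b).$$

Proof. (a) The compact sets $\{x\in D_b:\rho(x,X^\circ)=\epsilon\}$, $b>f^\circ$, are nested and have empty intersection. So one of them is empty. The corresponding set $D_b$ is convex and contains $X^\circ$, hence it lies in $S_\epsilon(X^\circ)$.

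(b) Otherwise, for infinitely many $k\notin E$ there are $y_k\in X_k$ with $f_k(y_k)\le a$ and $\rho(y_k,D_b)>\epsilon$. Choose $\bar x\in U_a\cap\operatorname{ri}X\subset D_b$. The points $p_k=\Pi(X_k,\bar x)$ tend to $\bar x$, so $f_k(p_k)<a$ for large $k\notin E$.

For large $k$ among our indices, the segment $[p_k,y_k]$ contains a point $z_k$ with $\rho(z_k,D_b)=\epsilon$. We have $z_k\in X_k$ and $f_k(z_k)\le a$. These points are bounded. By Assumption 3 and Lemma 2.1(b), any accumulation point of them lies in $X\cap\operatorname{cl}U_b=D_b$. But its distance from $D_b$ is $\epsilon$, a contradiction. ∎

**Theorem 3.1.** *Let Assumptions 1, 2, 3 hold, let $X^\circ$ be nonempty and bounded, and let $E$ be negligible. Then each sequence (1.6) satisfies either $\|x_k\|\to\infty$ or*

$$\rho(x_k,X^\circ)\to0.\tag{3.1}$$

*If $X$ is bounded or $\kappa(E)<r^*$, then (3.1) holds. The inequality $\kappa(E)<r^*$ is satisfied, in particular, when*

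$$\liminf_{n\to\infty}\frac{\mu_n^2}{t_n}<2r^*\qquad\text{or}\qquad\limsup_{n\to\infty}\frac{\mu_n^2}{t_n}<8r^*.$$

*If (3.1) holds, $f$ is finite and continuous, and $f_k^*\to f^*$ along $k\notin E$, then also $f_k(x_k)\to f^*$ along $k\notin E$.*

Proof. We begin by assuming that $\{x_k\}$ has a bounded subsequence, and prove (3.1).

Fix $\epsilon\in(0,1)$. Choose $b>f^\circ$ with $D_b\subset S_{\epsilon/4}(X^\circ)$. Choose also $a\in(f^\circ,b)$ and $\bar x\in U_a\cap\operatorname{ri}X$. Take $\tau\in(0,1)$ so small that the compact convex set

$$C=(1-\tau)X^\circ+\tau\bar x$$

is within Hausdorff distance $\epsilon/4$ of $X^\circ$. Since $X^\circ\subset X\cap\operatorname{cl}U_a$, the line segment principle [10, Theorem 6.1] gives $C\subset U_a\cap\operatorname{ri}X$. Thus Lemma 2.2 applies to $\rho_k=\rho(x_k,C)$ with some $r>0$.

By Lemma 3.1(b), for large $k\notin E$ the inequality $f_k(x_k)\le a$ implies $\rho_k\le3\epsilon/4$. Therefore (2.2) holds for all large $k\notin E$ with $\rho_k\ge\epsilon$.

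Choose $M\ge2$ such that $\rho_k\le M$ infinitely often. The sequence

$$\beta_k=\alpha_k+(4M+2r)\lambda_k\chi_E(k)$$

is negligible. By (2.1), (2.2) and (1.3), there is an $s$ such that, for $k\ge s$ and $n\ge i\ge s$,

$$\epsilon\le\rho_k\le2M\ \Longrightarrow\ \rho_{k+1}^2\le\rho_k^2-2r\lambda_k+\beta_k,\tag{3.2}$$

$$\rho_k<\epsilon\ \Longrightarrow\ \rho_{k+1}^2\le2\epsilon^2,\tag{3.3}$$

$$\sum_{k=i}^{n-1}\beta_k\le\epsilon^2+r(t_n-t_i).\tag{3.4}$$

We claim that if $i\ge s$, $\rho_i\le M$, and $\rho_k\ge\epsilon$ for $i\le k<n$, then

$$\rho_n^2\le\rho_i^2+\epsilon^2-r(t_n-t_i).\tag{3.5}$$

This is clear for $n=i$. If it holds for the indices from $i$ to $n-1$, then $\rho_k^2\le M^2+1\le4M^2$ for all of them. We may then sum (3.2) and use (3.4), which proves (3.5) for $n$.

Since $t_n\to\infty$, (3.5) shows that $\rho_j<\epsilon$ for some $j\ge s$. Given $n>j$, let $i-1$ be the last index in $[j,n)$ with $\rho_{i-1}<\epsilon$. By (3.3), $\rho_i^2\le2\epsilon^2\le M^2$, and (3.5) gives $\rho_n^2\le3\epsilon^2$. Thus $\rho(x_n,X^\circ)\le2\epsilon$ for all $n>j$. Since $\epsilon$ is arbitrary, (3.1) follows.

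Next we exclude the alternative $\|x_k\|\to\infty$ under each of the two stated conditions. If it occurs, fix $\bar x\in\operatorname{ri}X$ and any $L>\|\bar x\|$. For large $k$, the segment from $\Pi(X_k,\bar x)$ to $x_k$ contains a point of $X_k$ of norm $L$. By Assumption 3, $X$ also contains a point of norm $L$. Hence $X$ is unbounded.

If $\kappa(E)<r^*$, choose $f^\circ<a<b$ with $D_b$ bounded and $\kappa(E)<r(a)$. By Theorem 2.1, $f_k(x_k)<a$ for infinitely many $k\notin E$. By Lemma 3.1(b), these iterates form a bounded subsequence. The two explicit conditions follow from Lemma 1.1.

It remains to consider the values. Let $f$ be finite and continuous, so that $X^\circ=X^*$. For each $a>f^*$, a compact neighbourhood of $X^*$ lies in $U_a$. By (3.1) and Lemma 2.1(a), $f_k^*\le f_k(x_k)<a$ for large $k\notin E$. This proves the last assertion. ∎

Ivanov's theorem is obtained by taking $X_k=X$ and $E=\emptyset$. His directions belong to $\mathcal Nf_k(x_k)$, his limit function is continuous, and $\kappa(\emptyset)=0<r^*$.

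**Remark 3.1.** If $X_k\to X$ in the sense of Kuratowski and $\operatorname{int}X\ne\emptyset$, then Assumption 3 holds with no restriction on the rate. Indeed, an interior point of $X$ is interior to a simplex with vertices in $X$. Approximating the vertices by points of $X_k$ shows that it belongs to $X_k$ for all large $k$.

**Remark 3.2.** Let $g$ and $P\ge0$ be finite convex functions, and let $f_k=g+c_kP$ with $0<c_k\to\infty$. The limit equals $g$ on $\{P=0\}$ and $+\infty$ elsewhere. Suppose that $\{P=0\}$ has an interior point in $X_k=X$, and that the minimizers of $g$ on $X\cap\{P=0\}$ form a nonempty bounded set. Theorem 3.1, with $E=\emptyset$, gives convergence to that set without any relation between $c_k$ and $\lambda_k$.

**Remark 3.3.** The condition on $\kappa(E)$ can be removed by modifying the method with expanding truncations [2]. Whenever (1.6) produces a point whose norm exceeds the number of restarts made so far, restart from $\Pi(X_{k+1},0)$.

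To see this, note that for fixed $\epsilon$ and $M$, the index $s$ in the proof does not depend on the trajectory. The proof shows that $\rho_i\le M$, $i\ge s$, implies $\rho_n\le2M$ for all later points produced by (1.6). The restart points are bounded, so only finitely many restarts occur. After the last one the sequence is bounded and obeys (1.6), which gives (3.1).

Exceptional indices arise naturally when the functions converge only in probability.

**Corollary 3.1.** *Let $X_k=X$ be bounded, let $f$ be finite, continuous and quasiconvex, and let $\sum\lambda_k^2<\infty$. Let $f_k$ be independent random quasiconvex functions such that $f_k(x)\to f(x)$ in probability for each $x$. Then, almost surely, every sequence (1.6) with unit vectors $\xi_k\in\mathcal Nf_k(x_k)$ satisfies $\rho(x_k,X^*)\to0$.*

Proof. Take a dense sequence $\{v_i\}$ in $R^m$ and put

$$d_k=\sum_{i\ge1}2^{-i}\min\{1,|f_k(v_i)-f(v_i)|\}.$$

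Let $\eta_k$ be the square root of the mean of $d_k$. Then $\eta_k\to0$, so Assumption 1 holds for $E=\{k:d_k>\eta_k\}$. By Markov's inequality, the probability $p_k$ that $k\in E$ is at most $\eta_k$.

The series $\sum\lambda_k(\chi_E(k)-p_k)$ has independent centred terms with summable variances, so it converges almost surely. Since $\{\lambda_kp_k\}$ is negligible, $E$ is almost surely negligible. Theorem 3.1 now applies. ∎

## 4. Sharpness of the conditions

In this section $m\ge2$, and the step sizes remain arbitrary. Up to and including Corollary 4.1 we take $X_k=X$.

Call a problem **regular** if $f$ and all $f_k$ are finite, continuous and quasiconvex, and $f_k\to f$ uniformly on bounded sets along $k\notin E$. For $k\in E$ we shall specify only a unit vector $\xi_k$. It is the gradient at $x_k$ of the convex function $f_k(x)=\|x-x_k+\xi_k\|$.

**Theorem 4.1.** *Let $X$ contain more than one point, and let $E$ not be negligible. Then there are a regular problem with convex functions and a unique solution, and a sequence (1.6) that does not converge to this solution.*

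Proof. We may assume that $0\in\operatorname{ri}X$. Let $e$ be a unit vector in the linear span of $X$. Choose $\gamma>0$ such that $\sum\lambda_k\chi_E(k)\ge3\gamma$ on arbitrarily late windows. For $k\notin E$ put

$$f_k(x)=f(x)=\gamma|\langle e,x\rangle|+\|x-\langle e,x\rangle e\|.$$

The only solution is $0$. At every point, $f$ has a subgradient $\pm\gamma e+u$, where $u$ is a unit vector orthogonal to $e$. For $k\notin E$, obtain $\xi_k$ by normalizing such a subgradient, so that $|\langle\xi_k,e\rangle|\le\gamma$. For $k\in E$ take $\xi_k=-e$.

Suppose that $x_k\to0$. Near $0$, the projection onto $X$ coincides with the projection onto its linear span. Hence, for large $k$,

$$\langle e,x_{k+1}-x_k\rangle=-\lambda_k\langle e,\xi_k\rangle\ge\lambda_k\chi_E(k)-\gamma\lambda_k.$$

On every late window $\sum\lambda_k\le2$. Thus $\langle e,x_k\rangle$ increases by at least $\gamma$ across arbitrarily late windows, which contradicts convergence. ∎

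**Lemma 4.1.** *Let $X$ be unbounded and contain $0$. Suppose that $0<r_k\le R_k$ and*

$$R_n+\sum_{k<n}\frac{r_k\lambda_k}{R_k}\le A+\mu_n\quad\text{for all } n.\tag{4.1}$$

*Then there are $x_0\in X$ and unit vectors $\xi_k$ such that the points $x_{k+1}=\Pi(X,x_k-\lambda_k\xi_k)$ satisfy $\|x_k\|\ge R_k$ for all $k$, and $\langle\xi_k,x_k\rangle\ge r_k$ for $k\notin E$.*

Proof. Since $X$ is closed, convex and unbounded, there is a unit vector $e$ with $X+\tau e\subset X$ for all $\tau\ge0$. The inclusion $\Pi(X,y)+e\in X$ gives $\langle e,\Pi(X,y)\rangle\ge\langle e,y\rangle$ for every $y$.

Fix a unit vector $u\perp e$ and put $x_0=Ae$. For $k\in E$ take $\xi_k=-e$. For $k\notin E$ take

$$\xi_k=\frac{r_k}{R_k}\,e\pm\sqrt{1-\frac{r_k^2}{R_k^2}}\;u,$$

with the sign chosen so that $\pm\langle u,x_k\rangle\ge0$. Then

$$\langle e,x_n\rangle\ge A+\mu_n-\sum_{k<n}\frac{r_k\lambda_k}{R_k}\ge R_n.$$

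Both assertions follow. ∎

**Theorem 4.2.** *Let $X$ be unbounded.*

(a) *If $0<r<\kappa(E)$, there are a regular problem with $r^*=r$ and a unique solution $x^*$, and a sequence (1.6) with $\|x_k-x^*\|>r$ for all $k$.*

(b) *If $\kappa(E)=\infty$, then every finite continuous quasiconvex $f$ is the limit function of a regular problem for which some sequence (1.6) satisfies $\|x_k\|\to\infty$. If $f$ is convex, all $f_k$ can be taken convex.*

Proof. We may assume that $0\in X$.

(a) Choose an admissible $\kappa>r$, and numbers $R_k\ge\kappa$ satisfying (1.4). Construct $x_k$ and $\xi_k$ by Lemma 4.1 with $r_k=\kappa$. Then $\|x_k\|>r$ for all $k$.

Let $f(x)=\min\{\|x\|,r\}$, whose only minimizer is $0$. The set $U_a$ is the open ball of radius $a$ for $0<a\le r$, and is $R^m$ for $a>r$. Hence $r^*=r$.

Let $k\notin E$. On $B(0,r)$ we have $\langle\xi_k,x-x_k\rangle\le r-\kappa<0$. So for a sufficiently large $L_k\ge1$, the convex function

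$$g_k(x)=\max\{0,\ \|x\|-r,\ \|x_k\|+L_k\langle\xi_k,x-x_k\rangle\}$$

vanishes exactly on $B(0,r)$. Put

$$f_k=f+\frac{g_k}{(k+1)L_k}.$$

The nonempty sublevel sets of $f_k$ are balls at levels below $r$, and sublevel sets of $g_k$ at the other levels. Thus $f_k$ is continuous and quasiconvex. Since $g_k$ has Lipschitz constant $L_k$, we have $0\le f_k(x)-f(x)\le\|x\|/(k+1)$, so the problem is regular. Near $x_k$ the function $f_k$ is affine, and its gradient is a positive multiple of $\xi_k$. Therefore $\xi_k\in\mathcal Nf_k(x_k)$.

(b) By Lemma 1.1, $\mu_n^2/t_n\to\infty$. Define

$$r_n=\inf_{j\ge n}\min\left\{t_{j+1},\ \frac{(1+\mu_j)^2}{9t_{j+1}}\right\},\qquad R_n=\sqrt{r_nt_{n+1}}.$$

The numbers $r_n$ are positive, nondecreasing and tend to infinity, and $R_n\ge r_n$. By (1.5), the left side of (4.1) is at most $3R_n\le1+\mu_n$. Lemma 4.1 therefore gives a sequence with $\|x_k\|\to\infty$.

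For $k\notin E$ put

$$f_k(x)=\max\{f(x),\ f(x_k)+1+L_k\langle\xi_k,x-x_k\rangle\}.$$

Since $\langle\xi_k,x_k\rangle\ge r_k$, we can choose $L_k>0$ so large that $f_k=f$ on $B(0,r_k/2)$. These functions define a regular problem, and they are convex when $f$ is. Their gradient at $x_k$ is $L_k\xi_k$. ∎

**Corollary 4.1.** *Let $m\ge2$, and let $X_k=X$ contain more than one point.*

(a) *Relation (3.1) holds for all problems satisfying Assumptions 1, 2 with nonempty bounded $X^\circ$, and for all sequences (1.6), if and only if $E$ is negligible and either $X$ is bounded or*

$$\liminf_{n\to\infty}\mu_n^2/t_n=0.$$

(b) *Let $X$ be unbounded and $E$ negligible. Fix a finite convex $f$ with nonempty bounded $X^*$. Then $\rho(x_k,X^*)\to0$ for all $f_k$ satisfying Assumption 1, and for all sequences (1.6), if and only if*

$$\liminf_{n\to\infty}\mu_n^2/t_n<\infty.$$

Proof. By Lemma 1.1, the two displayed conditions mean $\kappa(E)=0$ and $\kappa(E)<\infty$. Sufficiency follows from Theorem 3.1, because $r^*>0$ in (a) and $r^*=\infty$ in (b). Necessity follows from Theorems 4.1 and 4.2. ∎

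For a prescribed finite value of $r^*$, the borderline case $\kappa(E)=r^*$ is not decided here.

**Example 4.1.** Let $\lambda_k=(k+1)^{-1/2}$ and $E=\{\lfloor j^q\rfloor:j\ge1\}$, where $1<q<2$. The gaps in $E$ tend to infinity, so $E$ is negligible. Moreover,

$$t_n\sim2\sqrt n,\qquad\mu_n\sim\frac{n^{1/q-1/2}}{1-q/2}.$$

Thus $\kappa(E)$ equals $0$ for $q>4/3$, equals $9/16$ for $q=4/3$, and is infinite for $q<4/3$.

We turn to the feasible sets. Errors $\rho(x,X_k)=O(\epsilon_k)$ satisfy the second part of Assumption 3 when $\{\epsilon_k^2\}$ is negligible. No other vanishing rate is sufficient in general.

**Theorem 4.3.** *Let $0\le\epsilon_k\to0$, and let $\{\epsilon_k^2\}$ not be negligible. Then there are lines $X_k\subset R^2$ converging to a line $X$, with $\rho(x,X_k)\le\epsilon_k\|x\|$ on $X$, and a point $z\in X$ with the following property. For $E=\emptyset$ and $f_k(x)=f(x)=\|x-z\|$, no sequence (1.6) converges to $z$.*

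Proof. Let $X$ be the first coordinate axis, and let $X_k$ be its rotation about the origin through the angle $(-1)^k\epsilon_k$. The projections are linear and $x_k\in X_k$. Hence, for large $k$,

$$\|x_{k+1}\|\le\|x_k\|\cos(\epsilon_k+\epsilon_{k+1})+\lambda_k\le(1-\epsilon_k^2/3)\|x_k\|+\lambda_k.$$

Choose $\gamma>0$ such that $\sum\epsilon_k^2\ge\gamma$ on arbitrarily late windows, and take $z\in X$ with $\|z\|>9/\gamma$. If $x_k\to z$, then $\|x_k\|$ decreases by at least $3-2=1$ across arbitrarily late windows. This is impossible. ∎

The last example shows that, for a discontinuous limit, $X^\circ$ cannot be replaced by $X^*$ in Theorem 3.1.

**Example 4.2.** Let $E=\emptyset$, $X_k=X=[-2,2]^2$, and

$$f_k(u,v)=\arctan(|u|+c_k|v|),$$

where $0<c_k\uparrow\infty$ and $\sum\lambda_k/c_k<1$. The functions converge at every point to a lower semicontinuous quasiconvex function. Here $X_k^*=X^*=\{0\}$, whereas $f^\circ=\pi/2$ and $X^\circ=X$.

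Start from $(2,0)$. As long as $u>0$, the direction $\xi_k$ may be taken proportional to one of the vectors $(1,\pm c_k)$. The first coordinate then decreases by at most $\lambda_k/c_k$ at step $k$, so it remains greater than $1$.
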